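\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pol}{\mathbb{P}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Polynomial kernel interpolation in several variables:\\ the critical degree for slightly perturbed nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
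How large may the degree $p$ of the kernel $(a+\langle x,y\rangle)^p$ be, and where must the $N$ nodes lie, if interpolation is to be stable? We study this question on bounded Lipschitz domains of $\R^d$, $d\ge2$, that contain the origin, for fixed $a>0$ and $N/\binom{p+d}{d}\to\theta\in(0,1)$. Stability means that the Lebesgue constant is $e^{o(p)}$.

We start from arbitrary nodes that have a limit distribution and have neither holes nor clusters at some scale $\rho\to0$. Each node is moved at random within a distance $\rho^\gamma$, where $\gamma\ge1$ is fixed but as large as we please. For these nodes we find the exact exponential rates, in probability, of the power function, the Lebesgue function and the smallest eigenvalue of the kernel matrix. We deduce that there is a sharp critical degree, of order $(1+a)N^{1/d}$. Above it every distribution is exponentially unstable. Below it exactly one distribution is stable, namely that of the $P$-greedy points, and it gives geometric convergence for all analytic functions.

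The perturbation cannot be omitted. On the ball we construct, for every $\theta$, exactly placed nodes which are stable and geometrically convergent for all $a>0$ at once.
\end{abstract}

\section{Introduction}
The polynomial kernels $(a+\langle x,y\rangle)^p$ give a way to interpolate scattered data by polynomials without matching the number $N$ of nodes to the dimension $M=\binom{p+d}{d}$ of the polynomial space. Their study in approximation theory was started by Elefante, Erb, Marchetti, Perracchione, Poggiali and Santin \cite{E}, who characterized the unisolvent sets and bounded the error by the Lebesgue and power functions. They left open how large these two functions are, how $p$ should be chosen to obtain stability and convergence, and what role the $P$-greedy points of \cite{DSW} play.

For classical interpolation in one variable, potential theory answers such questions: on the exponential scale, everything is determined by the limit distribution of well separated nodes \cite{Wa}. Platte and Driscoll \cite{PD} developed a similar theory for univariate Gaussians with equispaced centers, and Wein and Wojtowytsch \cite{WW} recently studied univariate polynomial interpolants of minimal coefficient norm. In several variables, nodes that are stable for polynomial interpolation must follow the equilibrium measure \cite{BBW}; see \cite{BO,Hu} for related density conditions. But the limit distribution no longer determines the behavior of the interpolant \cite{BBCL}. For instance, $p+2$ collinear nodes make the kernel matrix singular and do not affect the distribution.

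We show that for the polynomial kernels this obstruction disappears once the nodes are known only to finite precision. Throughout, $d\ge2$ and $a>0$ are fixed, $\Omega\subset\R^d$ is the closure of a bounded connected Lipschitz domain $\Omega^\circ$, and $N/M\to\theta\in(0,1)$. In the spirit of smoothed analysis \cite{ST}, we take deterministic nodes with limit distribution $\mu$, regular in the sense of Definition \ref{def:nodes}, and perturb them slightly at random. For quasi-uniform nodes, the size of the perturbation can be an arbitrarily high fixed power of $1/N$. Let $u$ solve the Monge--Amp\`ere obstacle problem
\begin{equation}\label{eq:obstacle}
u\le\phi:=\tfrac12\log(1+|z|^2/a),\qquad \MA(u)=\theta\mu+1_{\{u=\phi\}}\MA(\phi)\quad\text{on }\C^d.
\end{equation}
Theorem \ref{thm:rates} states that the Lebesgue constant of the perturbed nodes $X$ satisfies
\[
\frac1p\log\Lambda_X\longrightarrow\max_\Omega u-\min_\Omega u\qquad\text{in probability}.
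\]
When $0\in\Omega^\circ$, Theorem \ref{thm:critical} shows that this limit is zero exactly when $\theta$ is at least a critical value $\theta_*\asymp(1+a)^{-d}$ and $\mu$ is one specific measure $\mu_\theta$. In this regime the largest usable degree is therefore asymptotic to $(d!N/\theta_*)^{1/d}$. Exactly placed nodes behave differently. By Theorem \ref{thm:ball}, on the ball they can be stable for every $\theta\in(0,1)$.

Our tools from pluripotential theory are due mainly to Berman, Boucksom, Guedj and Zeriahi \cite{BB,BBGZ}. The closest earlier probabilistic results that we know are Berman's asymptotics for random Vandermonde determinants \cite{Be1,Be2}, which concern $N=M$ and do not estimate individual Lagrange functions. Envelopes like those of Section \ref{sec:critical} also govern the small eigenvalues of Toeplitz operators \cite{Fi}. Here we need in addition to control every single node, and to rule out cancellation in the Lagrange functions.

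Section \ref{sec:background} collects the background, and Section \ref{sec:nodes} introduces the nodes and the potential $u$. The power function is treated in Section \ref{sec:power}, and the Lebesgue function and the error in Section \ref{sec:stability}. We derive the critical degree in Section \ref{sec:critical}, construct the nodes on the ball in Section \ref{sec:ball}, and discuss what remains open in Section \ref{sec:conclusions}.

\section{Background on the polynomial kernels and on pluripotential theory}\label{sec:background}
All limits are taken as $p\to\infty$, possibly along a subsequence. The letters $c,C,\alpha$ denote positive constants independent of $p$, and $B(y,t)$ is a closed ball of $\C^d$.

\subsection{The polynomial kernels}
We use the normalization $k(x,y):=(1+\langle x,y\rangle/a)^p$, which does not change the interpolants. Let $\pol_n$ be the space of polynomials of degree at most $n$, let $M_n$ be its dimension, and put $M=M_p$. The native space of $k$ is $\pol_p$, with orthogonal monomials and $\|x^\zeta\|^2=a^{|\zeta|}\zeta!(p-|\zeta|)!/p!$ \cite[Section 4.1]{E}. We extend the norm to complex coefficients. Let $\sigma$ be the probability measure on $\C^d$ with density proportional to $e^{-2(d+1)\phi}$, and put $|g|_n:=\sup_{\C^d}|g|e^{-n\phi}$ for $g\in\pol_n$. Integrating monomials and using the Cauchy--Schwarz inequality gives
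\begin{equation}\label{eq:norm}
\|g\|^2=M\int|g|^2e^{-2p\phi}d\sigma,\qquad |g|_p\le\|g\|\le M^{1/2}|g|_p .
\end{equation}

For a set $T\subset\Omega$ of fewer than $M$ points, let $\{e_i\}$ be a real orthonormal basis of $Z_T:=\{g\in\pol_p:g|_T=0\}$. On $\C^d$ we define
\[
k_T(z,w):=\sum_ie_i(z)e_i(w),\qquad P_T(z):=\Big(\sum_i|e_i(z)|^2\Big)^{1/2},\qquad v_T:=\frac1p\log P_T .
\]
The power function $P_T(z)$ is the maximum of $|g(z)|$ over complex $g\in Z_T$ of norm one, so it decreases when $T$ grows. Moreover $|k_T(z,w)|\le P_T(z)P_T(w)$.

Suppose that $X=\{x_j\}_{j=1}^N$ has an invertible kernel matrix $A_X$. We write $I_X$ for the interpolation operator, $\ell_j$ for the Lagrange functions, $\lambda_X:=\sum_j|\ell_j|$, $\Lambda_X:=\max_\Omega\lambda_X$, and $X^j:=X\setminus\{x_j\}$. On $\pol_p$, the operator $I_X$ is the orthogonal projection with kernel $Z_X$, so that $(g-I_Xg)(x)=\langle g,k_X(\cdot,x)\rangle$. The Gram matrix of the $\ell_j$ is $A_X^{-1}$, and
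\begin{equation}\label{eq:lagrange}
\ell_j=\frac{k_{X^j}(\cdot,x_j)}{P_{X^j}(x_j)^2},\qquad \|\ell_j\|=\frac1{P_{X^j}(x_j)},\qquad k_X(\cdot,w)=k_{X^j}(\cdot,w)-k_{X^j}(x_j,w)\,\ell_j .
\end{equation}

\subsection{Pluripotential theory}
Let $\cL$ be the class of plurisubharmonic (psh) functions $v\not\equiv-\infty$ on $\C^d$ with $v\le\phi+O(1)$. Let $\cL_c$ consist of those for which $v-\phi$ extends continuously to $\C\mathrm P^d$, and let
\[
\cK:=\{v\in\cL:-1\le\sup(v-\phi)\le0\},
\]
with the topology of $L^1(\sigma)$. By \eqref{eq:norm}, $v_T\in\cK$ for large $p$. The operator $\MA(v)=(dd^cv)^d$ is normalized so that $\MA(\phi)=\sigma$. The extremal function of $\Omega$ is $V_\Omega:=\sup\{v\in\cL:v|_\Omega\le0\}$, and its equilibrium measure is $\mu_\Omega:=\MA(V_\Omega)$. The energy is
\[
\cE(v):=\frac1{d+1}\sum_{j=0}^d\int(v-\phi)(dd^cv)^j\wedge(dd^c\phi)^{d-j},\qquad v\in\cL_c,
\]
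extended to $\cL$ by $\cE(v):=\inf\{\cE(w):v\le w\in\cL_c\}$. Finally, $\env\psi$ is the largest function of $\cL$ below $\psi$. We use the following known results, for which \cite{GZ} is a general reference.

\begin{enumerate}[(P1)]
\item The set $\cK$ is compact. If $v_n\to v$ in $\cK$ and $z_n\to z$, then $\limsup v_n(z_n)\le v(z)$. For $w\in\cL_c$, the map $v\mapsto\sup(v-w)$ is continuous on $\cK$.

\item The energy is increasing and upper semicontinuous, and $\cE(v+t)=\cE(v)+t$. If $v,w$ have finite energy, then $\cE(w)\le\cE(v)+\int(w-v)\MA(v)$, with equality only if $w-v$ is constant. For such $v$ and $\chi\in C(\C\mathrm P^d)$, the derivative of $\cE(\env(v+t\chi))$ at $t=0$ is $\int\chi\MA(v)$ \cite[Theorem A and Section 4]{BBGZ}. These envelopes belong to $\cL_c$ if $v$ does.

\item If $v\le w$ are locally bounded psh functions that agree on $\Omega$, then $\MA(v)\le\MA(w)$ on $\Omega$. If $v\le\phi$ has finite energy, then $\MA(v)=\sigma$ on $\{v=\phi\}$ \cite[Theorem 1]{DT}.

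\item For $w\in\cL_c$, define $\|g\|_w$ by the integral in \eqref{eq:norm} with $w$ in place of $\phi$. Let $\Gamma_w$ be the Gram matrix, for this norm, of an orthonormal basis of the native space. Then $(2pM)^{-1}\log\det\Gamma_w\to-\cE(w)$ \cite[Theorem A]{BB}. Moreover $p^{-1}\log\max_{\|g\|_w=1}|g|\to w$ locally uniformly, by \cite{Bo} and uniform approximation of $w$.

\item The Monge--Amp\`ere measure of a H\"older continuous psh function integrates $e^{-\alpha v}$ on compact sets, uniformly for $v$ in a compact family of psh functions, if $\alpha$ is small \cite{DNS}. This applies to the Lebesgue measure $dx$ of $\R^d$, a multiple of $\MA(\sum_i|\mathrm{Im}\,z_i|)$. It also applies to $\mu_\Omega$, since $V_\Omega$ is H\"older continuous \cite{PP}. The restriction map $\cK\to L^1(\mu_\Omega)$ is continuous \cite[Section 3]{BBGZ}.

\item If $v$ has finite energy and $\int e^{-\alpha(w-\phi)}\MA(v)$ is bounded for $w\in\cK$, then $v\in\cL_c$ \cite{Ko}, \cite[Chapter 12]{GZ}.
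\end{enumerate}
Comparing $V_\Omega$ with the extremal function of a cube containing $\Omega$, we see from (P3) that $dx\le C\mu_\Omega$ on $\Omega$.

\section{The nodes and their potential}\label{sec:nodes}
\subsection{Regular arrays and their perturbations}
\begin{definition}\label{def:nodes}
An array $Y=Y_p=(y_1,\dots,y_N)\in\Omega^N$, $N=N_p$, has ratio $\theta\in(0,1)$ and distribution $\mu$ if $N/M\to\theta$ and $N^{-1}\sum_j\delta_{y_j}\to\mu$ weakly. It is regular at the scale $\rho=\rho_p\to0$ if
\begin{enumerate}[(R1)]
\item its fill distance $\max_{x\in\Omega}\dist(x,Y)$ is at most $\rho$;
\item there are probability measures $\kappa_j$ on $\Omega\cap B(y_j,\rho)$ with $N^{-1}\sum_j\kappa_j\le C\mu_\Omega$.
\end{enumerate}
A perturbation of $Y$ is a set $X=\{x_j\}_{j=1}^N$ of independent points, with $x_j$ uniform in $\Omega\cap B(y_j,r)$, where $\rho^\gamma\le r\le\rho$ for some fixed $\gamma\ge1$.
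\end{definition}

Quasi-uniform arrays are regular with $\rho=CN^{-1/d}$, as one sees by taking $\kappa_j$ uniform on disjoint balls. The next lemma shows that regularity excludes no stable array that fills the domain.

\begin{lemma}\label{lem:regular}
Let $Y$ have ratio $\theta$, distribution $\mu$, and fill distance tending to zero. If $\mu\le C\mu_\Omega$, then $Y$ is regular at some scale. If $\Lambda_Y=e^{o(p)}$, then $\theta\mu\le\mu_\Omega$.
\end{lemma}
\begin{proof}
Take a finite continuous partition of unity $\{\chi_i\}$ on $\Omega$ with nonempty supports of diameter at most $\eps$. Put $\kappa_j:=\sum_i\chi_i(y_j)\chi_i\mu_\Omega/\int\chi_id\mu_\Omega$. Then $N^{-1}\sum\kappa_j\le(C+1)\mu_\Omega$ for large $p$, and we let $\eps\to0$ slowly.

For the second claim, let $Y'\subset\Omega$ be a Fekete set of the space $Z_Y$, so that $\max_\Omega|h|\le M\max_{Y'}|h|$ on $Z_Y$. Taking $h=g-I_Yg$ shows that polynomial interpolation on the $M$ points $Y\cup Y'$ has Lebesgue constant at most $3M\Lambda_Y=e^{o(p)}$. Such sets have distribution $\mu_\Omega$ \cite{BBW,BBCL}.
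\end{proof}

Until the end of Section \ref{sec:critical}, $X$ is a perturbation of a regular array with ratio $\theta$ and distribution $\mu$. Condition (R2) gives $\mu\le C\mu_\Omega$. Condition (R1) gives $\rho\ge c/p$, and hence $r\ge p^{-C}$. We say that an event holds with high probability (whp) if its probability tends to one. Since the $x_j$ have densities bounded by $Cr^{-d}$, whp their distances from each other and from any given point are at least $p^{-C'}$. Almost surely, any $m\le M_n$ of them impose independent conditions on $\pol_n$. In particular $A_X$ is invertible.

The next lemma says that a perturbed node is a typical point for any given psh function. We write $v^{[t]}(y):=\max_{B(y,t)}v$ and $\tau:=\sqrt\rho$.

\begin{lemma}\label{lem:local}
The following hold for large $p$ and all $\lambda>0$.
\begin{enumerate}[(i)]
\item Let $v$ be psh on $\C^d$, $t\in\{\tau,1\}$, and $D>0$ with $v^{[t]}(y_j)-v^{[5\rho]}(y_j)\le D$. Then
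\[
\Pr\big(v^{[t]}(y_j)-v(x_j)>\lambda D\big)\le Ce^{-\alpha\lambda}.
\]
\item Let $J$ be a random index and $\xi$ a random point with $|\xi-y_J|\le\rho$ and with law at most $C\mu_\Omega$. Given $(J,\xi)$, let $x'$ be uniform in $\Omega\cap B(y_J,r)$. Then, uniformly for $v\in\cK$,
\[
\Pr(v(x')<-\lambda^2)\le Ce^{-\alpha\lambda},\qquad \E\big[v^{[\tau]}(y_J)-v(x')\big]\to0,\qquad \E|v(x')-v(\xi)|\to0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $v^{[t]}(y_j)$ is convex in $\log t$, we have
\[
v^{[t]}(y_j)-v^{[r]}(y_j)\le\frac{\log(t/r)}{\log(t/5\rho)}D\le3\gamma D .
\]
So $\zeta\mapsto(v(y_j+r\zeta)-v^{[t]}(y_j))/(3\gamma D)$ is nonpositive on $B(0,2)$, and its maximum on $B(0,1)$ is at least $-1$. Such psh functions form a compact family. As $\Omega\cap B(y_j,r)$ has volume at least $cr^d$, (i) follows from (P5).

For the first claim of (ii), apply (i) with $t=1$ and $D=C-v(\xi)$. Outside probability $Ce^{-\alpha\lambda}$ we get $-v(x')\le(\lambda+1)D$, and $D$ has exponential tails by (P5).

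Next put $D:=v^{[2\tau]}(\xi)-v(\xi)$. Then $\E D\to0$ uniformly on $\cK$. Indeed, if $v_p\to v$ in $\cK$, then $\int v_pd\mu_\Omega\to\int v\,d\mu_\Omega$ by (P5), while $\limsup\int v_p^{[2\tau]}d\mu_\Omega\le\int v\,d\mu_\Omega$ by (P1) and Fatou's lemma. Now $0\le v^{[\tau]}(y_J)-v(\xi)\le D$, and (i) gives $\E[v^{[\tau]}(y_J)-v(x')]\le C\,\E D$.
\end{proof}

In Section \ref{sec:power} we take $J$ uniform and, given $J$, $\xi$ with law $\kappa_J$. The densities of $\xi$ with respect to $\mu_\Omega$ are then bounded and converge weakly-$*$ to that of $\mu$. Since $\cK$ is compact in $L^1(\mu_\Omega)$, we obtain
\begin{equation}\label{eq:mean}
\sup_{v\in\cK}\Big|\frac1N\sum_j\E\,v(x_j)-\int v\,d\mu\Big|\to0 .
\end{equation}

\subsection{The obstacle problem}
\begin{proposition}\label{prop:obstacle}
Let $\theta\in(0,1)$ and let $\mu\le C\mu_\Omega$ be a probability measure. Then \eqref{eq:obstacle} has exactly one solution $u\in\cL$ of finite energy. It belongs to $\cL_c\cap\cK$, and it is the only minimizer of $\cF(v):=\theta\int v\,d\mu-\cE(v)$ among all $v\in\cL$ with $v\le\phi$.
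\end{proposition}
\begin{proof}
As $\cF(v+t)=\cF(v)-(1-\theta)t$, it is enough to minimize on $\cK$. A minimizer $u$ exists by (P1), (P2) and (P5). Let $\chi$ be continuous, and either nonpositive or compactly supported in the open set $\{u<\phi\}$. For small $t>0$ we have $\env(u+t\chi)\le u+t\chi\le\phi$, so minimality and (P2) give $\theta\int\chi\,d\mu\ge\int\chi\MA(u)$. Hence $\MA(u)\ge\theta\mu$, with equality on $\{u<\phi\}$. On $\{u=\phi\}$ we have $\MA(u)=\sigma$ by (P3), and this set is $\mu$-null because $\sigma(\Omega)=0$. This proves \eqref{eq:obstacle}, and (P5) and (P6) give $u\in\cL_c$.

Conversely, let $u$ be any solution and let $v\le\phi$. Since $v\le u$ on $\{u=\phi\}$, (P2) gives $\cE(v)\le\cE(u)+\theta\int(v-u)d\mu$, that is, $\cF(v)\ge\cF(u)$. Equality forces $v-u$ to be a constant, which is zero because $\theta<1$.
\end{proof}

By (P4), and after taking real parts of the coefficients, for each $x\in\Omega$ there is a real \emph{peak polynomial} $g\in\pol_n$ such that, uniformly in $x$,
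\begin{equation}\label{eq:peak}
|g|_n\le1,\qquad |g|\le e^{nu+o(n)}\text{ on }\Omega,\qquad g(x)=e^{nu(x)+o(n)} .
\end{equation}

\section{The power function}\label{sec:power}
Random terms $o(1)$ and $o(p)$ are understood in probability. The hypotheses on $X$ still hold if the degree of the kernel is changed by a deterministic $o(p)$, and we will apply our results to such degrees as well. We first bound $\Delta(T):=(2pM)^{-1}\log\det A_T$ from both sides.

\begin{lemma}\label{lem:det}
Let $w\in\cL_c$. Uniformly over the sets $T=\{t_j\}_{j=1}^m\subset\Omega$ with $m<M$ and $A_T$ invertible,
\begin{align}
\Delta(T)&\ge\frac1M\sum_jv_{T^j}(t_j)-\cE(w)-\frac1M\sum_j\sup(v_{T^j}-w)-\frac{M-m}M\sup(v_T-w)-o(1),\label{eq:lower}\\
\Delta(T)&\le\frac1M\sum_jw(t_j)-\cE(w)+o(1)\qquad\text{if }w\le\phi.\label{eq:upper}
\end{align}
\end{lemma}
\begin{proof}
Complete the functions $\ell_j/\|\ell_j\|$ by an orthonormal basis of $Z_T$. By \eqref{eq:lagrange}, the Gram determinant of this basis for $\|\cdot\|_w$ is $\det\Gamma_w\prod_jP_{T^j}(t_j)^2/\det A_T$. The first $m$ elements are bounded pointwise by $P_{T^j}$, and the others by $P_T$. Hadamard's inequality and (P4) give \eqref{eq:lower}.

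For \eqref{eq:upper}, choose the orthonormal basis so that $\Gamma_w$ is diagonal. Its diagonal entries are at least one, since $w\le\phi$. Then $A_T=\Psi\Gamma_w\Psi^*$, where $\Psi$ contains the values on $T$ of a basis that is orthonormal for $\|\cdot\|_w$. The Cauchy--Binet formula gives $\det A_T\le\det\Gamma_w\det(\Psi\Psi^*)$. We conclude again by Hadamard's inequality and (P4).
\end{proof}

\begin{proposition}\label{prop:L1}
We have $v_X\to u$ in $\cK$, in probability.
\end{proposition}
\begin{proof}
Order $X$ uniformly at random, and let $X_m$ consist of the first $m$ points. The numbers $\E\int v_{X_m}d\sigma$ are bounded and decrease with $m$. So there is $m\in(N-\sqrt N,N]$ with $\E\|v_{X_{m-1}}-v_{X_m}\|_{L^1(\sigma)}\le C/\sqrt N$. Put $T:=X_m$. By symmetry, the average of $\|v_{T^j}-v_T\|_{L^1(\sigma)}$ over the points of $T$ tends to zero in mean. By (P1), for fixed $w$ the two supremum terms in \eqref{eq:lower} then add up to $\sup(v_T-w)$, with an error that tends to zero in mean.

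Let $x_j'$ be independent copies of the $x_j$. Using $v_{T^j}\ge v_T$, then $v_T\le C$ on $\Omega$, and then \eqref{eq:mean}, we get
\[
\E\sum_{x_j\in T}v_{T^j}(x_j)=\E\sum_{x_j\in T}v_{T^j}(x_j')\ge\E\sum_{j=1}^Nv_T(x'_j)-C\sqrt N=N\,\E\int v_T\,d\mu-o(N).
\]
We now compare \eqref{eq:lower}, for $w$ in a finite set $W\subset\cL_c$, with \eqref{eq:upper} for $w=u$. Every subsequential limit in law $V$ of $v_T$ satisfies
\[
\theta\,\E\int V d\mu-\E\min_{w\in W}\big(\cE(w)+\sup(V-w)\big)\le\cF(u).
\]
Let $W$ increase to a countable, uniformly dense subset of $\cL_c$. The minimum decreases to $\cE(V)$, so $\E\,\cF(V)\le\cF(u)$. By Proposition \ref{prop:obstacle}, $V=u$ almost surely. Thus $v_T\to u$.

It remains to pass from $T$ to $X$. We have $v_X\le v_T$. For a lower bound let $n:=\lceil p^{2/3}\rceil$, and let $T'$ and $v'_{T'}\to u$ be obtained as above in degree $p-n$. Since $|X\setminus T'|<M_n$, some $q\in\pol_n$ with $|q|_n=1$ vanishes on $X\setminus T'$. Multiplying by $q$ and using \eqref{eq:norm} gives
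\[
v_X\ge(1-n/p)\,v'_{T'}+p^{-1}\log|q|-o(1).
\]
The right side tends to $u$ in $L^1(\sigma)$, because $n^{-1}\log|q|\in\cK$.
\end{proof}

Proposition \ref{prop:L1} will control all but $o(N)$ nodes. A single node can spoil the Lebesgue constant, however, and the next lemma takes care of the exceptions.

\begin{lemma}\label{lem:separate}
Whp the following holds. For every $S\subset X$ and $x\in S$ there is $q\in\pol_n$ with $q(x)=1$, $q=0$ on $S\setminus\{x\}$, and
\[
\max\{n,\log|q|_n\}\le C(|S|N)^{1/(2d)}+C\log p .
\]
\end{lemma}
\begin{proof}
For $n\ge1$ with $2M_n\le N$, put $\lambda_n:=C_1\log(eN/M_n)$. We claim that whp, for all such $n$, every set of $2M_n$ nodes contains $M_n$ nodes whose Lagrange polynomials $L_i\in\pol_n$ satisfy $|L_i|_n\le e^{n\lambda_n^2}$.

Choose the $M_n$ nodes to maximize the modulus of the Vandermonde determinant. Then $|L_i|\le1$ at the other $M_n$ nodes. If the bound fails for $L_i$, those nodes all lie in the set where $n^{-1}\log(|L_i|/|L_i|_n)<-\lambda_n^2$. For fixed indices of the first $M_n$ nodes and fixed $i$, this set does not depend on the remaining nodes. By Lemma \ref{lem:local}(ii), the expected number of remaining nodes in it is at most $CNe^{-\alpha\lambda_n}$. So for large $C_1$ the probability of a failure is at most
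\[
\sum_nM_n\binom N{M_n}\frac{(CNe^{-\alpha\lambda_n})^{M_n}}{M_n!}\le\sum_n\Big(\frac{M_n}{eN}\Big)^{M_n}\to0 .
\]

We build $q$ as a product. Let $S'\subset S\setminus\{x\}$ be the set of points at which no factor has yet been made to vanish. If $|S'|\ge2M_1$, take the largest $n$ with $2M_n\le|S'|$ and apply the claim inside $S'$. As $\sum_iL_i=1$, some $i$ has $|L_i(x)|\ge1/M_n$. The factor $L_i/L_i(x)$ vanishes at $M_n-1\ge|S'|/(4d+4)$ points of $S'$. Its degree and the logarithm of its norm are at most $Cn\lambda_n^2\le C(|S'|N)^{1/(2d)}$. These bounds decrease geometrically as we iterate. The last points, fewer than $2M_1$, are removed by linear factors of norm at most $p^C$.
\end{proof}

\begin{theorem}\label{thm:power}
Let $X$ be a perturbation of a regular array with ratio $\theta$ and distribution $\mu$, and let $u$ solve \eqref{eq:obstacle}. Then, uniformly in $j$, $z\in\C^d$ and $x\in\Omega$,
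\[
P_{X^j}(z)\le e^{pu(z)+o(p)},\qquad P_{X^j}(x_j)=e^{pu(x_j)+o(p)},\qquad P_X(x)=\dist(x,X)\,e^{pu(x)+o(p)} .
\]
\end{theorem}
\begin{proof}
If $g\in Z_{X^j}$, its product with any coordinate of $z-x_j$ vanishes on $X$. Proposition \ref{prop:L1} in degree $p+1$, together with (P1) and \eqref{eq:norm}, gives $|z-x_j|P_{X^j}(z)\le e^{(p+1)u(z)+o(p)}$. Since $e^{u(z)}\le C(1+|z-x_j|)$, the first claim holds for $|z-x_j|\ge1/p$. The maximum principle and the continuity of $u$ extend it to all $z$.

For the second claim, fix $\eps>0$ and let $S$ be the set of nodes with $v_{X^j}(x_j)<u(x_j)-\eps$. Replacing $x_j$ by an independent copy gives
\[
\E|S|/N\le\Pr\big(v_X(x')<u(x')-\eps\big),
\]
where $x'$ is as in Lemma \ref{lem:local}(ii) and independent of $X$. This tends to zero by that lemma, because $v_X\to u$ in $L^1(\mu_\Omega)$. So for each $x_j\in S$, Lemma \ref{lem:separate} provides $q\in\pol_n$ with a deterministic $n=o(p)$ and $|q|_n\le e^{o(p)}$. Let $h$ be the product of $q$ and a peak polynomial of degree $p-n$ at $x_j$. Then
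\[
h-\sum_{x_i\notin S}h(x_i)\ell_i
\]
belongs to $Z_{X^j}$ and equals $e^{pu(x_j)+o(p)}$ at $x_j$. By \eqref{eq:lagrange} and \eqref{eq:peak}, its norm is at most $e^{\eps p+o(p)}$. Hence $v_{X^j}(x_j)\ge u(x_j)-\eps-o(1)$ for all $j$.

For the third claim, let $\tilde\ell_i$ be the Lagrange functions in degree $p-1$. We have just shown that $|\tilde\ell_i|_{p-1}\le e^{-pu(x_i)+o(p)}$. Let $g$ be a peak polynomial of degree $p$ at $x\in\Omega\setminus X$. Then
\[
g-\sum_ig(x_i)\,\tilde\ell_i\,\frac{\langle\,\cdot-x,x_i-x\rangle}{|x_i-x|^2}
\]
belongs to $Z_X$, equals $g(x)$ at $x$, and has norm at most $e^{o(p)}/\dist(x,X)$. This is the lower bound. If $\dist(x,X)\ge1/p$, the upper bound follows from the first claim. Otherwise we use Cauchy's estimate on balls of radius $1/p$: every $g\in Z_X$ of norm one has $|\nabla g|\le e^{pu(x)+o(p)}$ on the segment from $x$ to the nearest node.
\end{proof}

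\section{Stability and error estimation}\label{sec:stability}
Theorem \ref{thm:power} bounds the Lagrange functions from above, through the inequality $|k_T(z,w)|\le P_T(z)P_T(w)$. We now show that nothing is lost in this step. The loss is measured by
\[
\delta(z,w):=-\frac1p\log\frac{|k_X(z,w)|}{P_X(z)P_X(w)}\ge0 .
\]
We prove that $\delta$ asymptotically satisfies the triangle inequality, and that it is too flat near the diagonal to be a nonzero distance.

In this section $\xi$ is uniform in $\Omega$ and independent of $X$, and $y_J$ is a point of $Y$ nearest to $\xi$. By (R1), Lemma \ref{lem:local}(ii) applies to this pair. For nonnegative random variables, $R\lesssim R'$ means that $\Pr(R>e^{\eps p}R')\to0$ for every $\eps>0$.

\begin{lemma}\label{lem:triangle}
With probabilities converging uniformly in $z,w\in\Omega$, we have
\[
|k_X(z,\xi)|\lesssim e^{2pu(\xi)}|\ell_J(z)|,\qquad |k_X(z,\xi)\,k_X(\xi,w)|\lesssim e^{2pu(\xi)}|k_X(z,w)| .
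\]
\end{lemma}
\begin{proof}
Put $T:=X^J$, $F:=k_T(\cdot,z)$, $G:=k_T(\cdot,w)$ and $U:=e^{pu(\xi)}$. Write $h^*$ for the maximum of $|h|$ on $B(y_J,\tau)$. Theorem \ref{thm:power} gives $P_T^*\lesssim U\lesssim P_T(x_J)$, and so $\ell_J^*\lesssim1$.

We first show that $F^*\lesssim|F(x_J)|$. Let $\varpi$ be the probability that $|F(x_J)|<e^{-\eps p}F^*$, given $\xi$ and $T$. Then $\E\varpi^2$ is the probability that this inequality holds both at $x_J$ and at a second perturbation $x'$ of $y_J$. Suppose that it does, and that $\ell_J^*\le e^{\eps p/2}$. For large $p$, the polynomial $h:=k_X(\cdot,z)=F-F(x_J)\ell_J$ then satisfies
\[
h^*\ge F^*/2>0,\qquad |h(x')|\le4e^{-\eps p/2}h^* .
\]
But $h$ depends only on $X$, which is independent of $(J,\xi,x')$. Lemma \ref{lem:local}(ii), applied to $p^{-1}\log(|h|/|h|_p)$, shows that this event has probability $o(1)$. So $\E\varpi^2\to0$, as required. By \eqref{eq:lagrange} it follows that
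\begin{equation}\label{eq:typical}
|k_X(z,\xi)|\lesssim F^*\lesssim|F(x_J)|\lesssim U^2|\ell_J(z)|,
\end{equation}
and likewise for $G$ and $w$. This proves the first claim.

Next consider the polynomial
\[
Q(\zeta):=k_T(z,w)\,k_T(\zeta,\zeta)-F(\zeta)G(\zeta).
\]
It does not depend on $x_J$, and $Q(x_J)=P_T(x_J)^2k_X(z,w)$ by \eqref{eq:lagrange}. Let $Q_0$ be the maximum of $|Q|$ on $B(y_J,5\rho)$.

Since $\Omega$ is connected, it has a point at distance $2\rho$ from $y_J$. By (R1), there is thus a node $x_i\in T\cap B(y_J,4\rho)$, and almost surely $x_i\in\Omega^\circ$. As $d\ge2$, there is a real unit vector $e$ orthogonal to $\nabla F(x_i)$. Both $F$ and $G$ vanish at $x_i$, so $(FG)(x_i+te)=O(t^3)$. On the other hand $k_T(\zeta,\zeta)\ge P_X(\zeta)^2$ for real $\zeta$. By Theorem \ref{thm:power}, the coefficient of $t^2$ in $Q(x_i+te)$ therefore has modulus $\gtrsim|k_T(z,w)|U^2$. Cauchy's estimate on $|t|\le\rho$ gives $|k_T(z,w)|U^2\lesssim Q_0$. Consequently
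\[
F^*G^*\lesssim|F(x_J)G(x_J)|\le|Q(x_J)|+|k_T(z,w)|P_T(x_J)^2\lesssim Q_0 .
\]
These two bounds imply $Q^*\lesssim Q_0$. We may thus apply Lemma \ref{lem:local}(i) to $p^{-1}\log|Q|$, given $\xi$ and $T$, with $t=\tau$ and an arbitrarily small fixed $D$. It yields $Q^*\lesssim|Q(x_J)|$. Hence $F^*G^*\lesssim U^2|k_X(z,w)|$, and \eqref{eq:typical} completes the proof.
\end{proof}

\begin{proposition}\label{prop:nodecay}
For all $b,b'\in\Omega^\circ$, both $\delta(b,b')$ and $\delta(b,\xi)$ tend to zero in probability.
\end{proposition}
\begin{proof}
Let $\omega$ be the sum of the Lebesgue measure on $\Omega$ and unit masses at $b$ and $b'$. Let $D$ be a subsequential weak-$*$ limit of $\E\min\{1,\delta\}$ in $L^\infty(\omega\otimes\omega)$. It suffices to prove that $D=0$. Since $P_X(\xi)\gtrsim e^{pu(\xi)}$, Lemma \ref{lem:triangle} gives $\delta(z,w)\le\delta(z,\xi)+\delta(\xi,w)+o(1)$. Hence
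\begin{equation}\label{eq:triangle}
D(z,w)\le D(z,y)+D(y,w)\qquad\text{for $\omega\otimes\omega\otimes dx$-almost all }(z,w,y).
\end{equation}

Let $\pi_\eta(t):=\eta/(\pi(t^2+\eta^2))$. For $t_0\in\C$ we have $\int\log|t-t_0|\,\pi_\eta\,dt=\log|\re t_0+i(|\mathrm{Im}\,t_0|+\eta)|\ge\log|t_0|$. So $\int\log|q|\,\pi_\eta\,dt\ge\log|q(0)|$ for every univariate polynomial $q$. Taking $q(t)=k_X(x,x+te)$, with $x\in\R^d$, $P_X(x)>0$ and a real unit vector $e$, we obtain
\begin{equation}\label{eq:poisson}
\int_\R\delta(x,x+te)\,\pi_\eta(t)\,dt\le\int_\R\big(v_X(x+te)-v_X(x)\big)\pi_\eta(t)\,dt .
\end{equation}
Integrate in $x$ against a smooth, compactly supported $\chi\ge1_\Omega$. By (P5), $v_X$ is bounded in $L^1_{loc}(\R^d)$. On $|t|\le1$ we symmetrize in $t$ and move the second difference onto $\chi$, which gives at most $C\int_{-1}^1t^2\pi_\eta\,dt\le C\eta$. On $|t|>1$ we use $v_X\le\phi$, and get at most $C\eta$ again. We divide by $\eta$, let $\eta\to0$, and integrate over $e$. The resulting bound for $\delta$ passes to $D$:
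\begin{equation}\label{eq:flat}
\int_\Omega\int_\Omega\frac{D(x,y)}{|x-y|^{d+1}}\,dx\,dy\le C .
\end{equation}

A measurable function $f$ on a connected open subset of $\R^d$ is constant if $\iint|f(x)-f(y)|\,|x-y|^{-d-1}dx\,dy$ is finite \cite[Proposition 1]{Br}. By \eqref{eq:triangle} and \eqref{eq:flat}, this applies to $D(z,\cdot)$ for almost every $z$. Being symmetric, $D$ is then constant Lebesgue almost everywhere on $\Omega\times\Omega$, and \eqref{eq:flat} forces the constant to be zero.

Now \eqref{eq:triangle} shows that $D(b,\cdot)$ equals a constant $c_b$ Lebesgue almost everywhere. Let $\Pi_\eta$ be the law of $b+te$, with $t$ of density $\pi_\eta$ and $e$ uniform on the sphere. It is absolutely continuous. Theorem \ref{thm:power} and \eqref{eq:poisson} at $x=b$ give $c_b\,\Pi_\eta(\Omega)\le\int(u-u(b))\,d\Pi_\eta$. Letting $\eta\to0$ yields $c_b=0$. The same holds for $b'$, and then \eqref{eq:triangle} gives $D=0$ at the atoms too.
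\end{proof}

\begin{theorem}\label{thm:rates}
Let $X$ be a perturbation of a regular array with ratio $\theta$ and distribution $\mu$, and let $u$ solve \eqref{eq:obstacle}. The following hold in probability, for each $x\in\Omega^\circ$.
\begin{enumerate}[(i)]
\item The Lebesgue function and the Lebesgue constant satisfy
\[
\frac1p\log\lambda_X(x)\to u(x)-\min_\Omega u,\qquad \frac1p\log\Lambda_X\to\max_\Omega u-\min_\Omega u .
\]
\item The smallest eigenvalue of $A_X$ is $\exp(2p\min_\Omega u+o(p))$.
\item For every entire function $f$ we have $|f-I_Xf|\le e^{p(u+u(0))+o(p)}$ uniformly on $\Omega$. If $0\in\Omega^\circ$, this rate is attained by the constant function: $p^{-1}\log|1-I_X1(x)|\to u(x)+u(0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:lagrange} and Theorem \ref{thm:power}, $|\ell_j|\le e^{p(u-u(x_j))+o(p)}$ uniformly on $\Omega$. This gives the upper bounds in (i). Lemma \ref{lem:triangle}, Proposition \ref{prop:nodecay} and Theorem \ref{thm:power} give $\lambda_X(x)\ge|\ell_J(x)|\gtrsim e^{p(u(x)-u(\xi))}$. The event $u(\xi)<\min_\Omega u+\eps$ is independent of $X$ and has a fixed positive probability. So the lower bound for $\lambda_X(x)$ follows. For $\Lambda_X$, we take $x$ close to a maximum point of $u$.

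Claim (ii) follows from $\operatorname{tr}A_X^{-1}=\sum_jP_{X^j}(x_j)^{-2}$, since the nodes fill $\Omega$.

For (iii), let $f_p=\sum_{|\zeta|\le p}c_\zeta z^\zeta$ be the Taylor polynomial of $f$. The remainder decays on $\Omega$ faster than any exponential, so by (i) it can be neglected. For $y\in\Omega$ we have $(f_p-I_Xf_p)(y)=\langle f_p,k_X(\cdot,y)\rangle$. Using $\|z^\zeta\|^2\le a^{|\zeta|}$ and Cauchy's estimates for the coefficients of $k_X(\cdot,y)$, we bound the modulus of this by
\[
P_X(y)\,\max_{|z_1|,\dots,|z_d|\le\eps}P_X(z)\,\sum_\zeta|c_\zeta|(a/\eps)^{|\zeta|}.
\]
The series converges for every $\eps>0$, so Theorem \ref{thm:power} gives the upper bound. Finally $1=k(\cdot,0)$, so that $1-I_X1=k_X(\cdot,0)$, and Proposition \ref{prop:nodecay} applies.
\end{proof}

\section{The critical degree}\label{sec:critical}
By Theorem \ref{thm:rates}, stability means that $u$ is constant on $\Omega$. We now determine when this happens, assuming that $0\in\Omega^\circ$. For $s\le0$ define
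\[
w_s:=\sup\{v\in\cL:v\le\phi,\ v|_\Omega\le s\},\qquad \nu_s:=\MA(w_s)|_\Omega,\qquad \vartheta(s):=\nu_s(\Omega),\qquad \theta_*:=\vartheta(0).
\]
Equivalently $w_s=\env\min\{\phi,V_\Omega+s\}$. Thus $w_s$ is psh and $w_s-\phi$ is bounded. Since the constant $s$ is a competitor, $w_s\ge s$, with equality on $\Omega$.

\begin{lemma}\label{lem:ws}
\begin{enumerate}[(i)]
\item We have $\MA(w_s)=\nu_s+1_{\{w_s=\phi\}}\sigma$, and $\nu_{s'}\le\nu_s\le\mu_\Omega$ for $s\le s'\le0$.
\item The function $\vartheta$ is continuous, with range $[\theta_*,1]$.
\item We have $\theta_*<1$ and $c(1+a)^{-d}\le\theta_*\le C(1+a)^{-d}$, with constants that depend only on $\Omega$. None of the measures $\nu_s$ has a bounded Lebesgue density.
\end{enumerate}
\end{lemma}
\begin{proof}
Balayage on small balls shows that $\MA(w_s)=0$ on $\{w_s<\phi\}\setminus\Omega$, so the identity in (i) follows from (P3). The inequalities also follow from (P3), because $w_{s'}-s'\le w_s-s\le V_\Omega$ and all three functions vanish on $\Omega$.

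We have $|w_s-w_{s'}|\le|s-s'|$, so $\MA(w_s)$ is weakly continuous in $s$. As $\Omega$ is compact, $\vartheta$ is upper semicontinuous. By Fatou's lemma, so is $1-\vartheta(s)=\sigma\{w_s=\phi\}$. For very negative $s$ we have $w_s=V_\Omega+s$ and $\vartheta(s)=1$. This proves (ii).

For (iii), let $R:=\max_\Omega|x|$ and rotate so that $(R,0,\dots,0)\in\Omega$. If $\theta_*=1$, then $\MA(w_0)=\mu_\Omega$, and (P2) gives $V_\Omega=w_0\le\phi$. This is false at $(it,0,\dots,0)$ for small $t>0$, where $V_\Omega\ge V_{[-R,R]}(it)\ge ct$ and $\phi=O(t^2)$. Next, $0\le w_0\le|z|^2/(2a)$, so the Chern--Levine--Nirenberg inequality gives $\theta_*\le Ca^{-d}$.

For the lower bound consider $h(z):=\sum_{i=1}^dV_{[-R^2,R^2]}(z_1z_i)$. It vanishes on $\Omega$, and $h\le C\log(1+|z|^2)\le2C(1+a)\phi$. Hence $w_0\ge ch/(1+a)$. Where $z_1\ne0$, the measure $\MA(h)$ is $d!$ times the pullback of a product of arcsine measures under $z\mapsto z_1z$, a map with Jacobian $2z_1^d$. By (P3),
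\begin{equation}\label{eq:density}
\nu_0\ge\frac c{(1+a)^d}\,\frac{|x_1|^d}{\sqrt{R-x_1}}\,dx\qquad\text{on }\Omega,
\end{equation}
where $x_1$ denotes the first coordinate. This gives the remaining claims.
\end{proof}

For $\theta\in[\theta_*,1)$ choose $s\le0$ with $\vartheta(s)=\theta$, and put $\mu_\theta:=\nu_s/\theta$. By Lemma \ref{lem:ws}(i), this probability measure does not depend on the choice of $s$.

\begin{theorem}\label{thm:critical}
Let $0\in\Omega^\circ$, and let $X$ be a perturbation of a regular array with ratio $\theta\in(0,1)$ and distribution $\mu$.
\begin{enumerate}[(i)]
\item If $\theta\ge\theta_*$ and $\mu=\mu_\theta$, then $\Lambda_X^{1/p}\to1$ in probability.
\item In every other case $\Lambda_X^{1/p}$ converges in probability to a limit larger than one. This happens for every $\mu$ if $\theta<\theta_*$, and for every $\theta$ if $\mu$ has a bounded density.
\item If $\theta>\theta_*$, $\mu=\mu_\theta$, and $f$ is analytic in a neighborhood of $\Omega$, then $\max_\Omega|f-I_Xf|\le e^{-cp}$ whp, with $c>0$ depending on $f$.
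\end{enumerate}
\end{theorem}
\begin{proof}
If $\theta\mu=\nu_s$, then $w_s$ solves \eqref{eq:obstacle}, so $u=w_s$ is constant on $\Omega$. Conversely, let $u=s$ on $\Omega$. Then $s\le\phi(0)=0$ and $u\le w_s$, with equality on $\Omega$. Hence $\cF(w_s)\le\cF(u)$, and so $u=w_s$. It follows that $\theta\mu=\nu_s$ and $\theta=\vartheta(s)\ge\theta_*$. Theorem \ref{thm:rates} and Lemma \ref{lem:ws} now give (i) and (ii).

In (iii) we have $s<0$. Let $n=\lfloor\beta p\rfloor$ with $0<\beta<1$. By the Bernstein--Walsh--Siciak theorem \cite{Si}, there is $g\in\pol_n$ with $\max_\Omega|f-g|\le Ce^{-cn}$. It satisfies $|g|\le Ce^{nV_\Omega}$ on $\C^d$, so $\|g\|\le M^{1/2}e^{Cn}$ by \eqref{eq:norm}. On $\Omega$ we obtain
\[
|f-I_Xf|\le(1+\Lambda_X)\max_\Omega|f-g|+P_X\|g\|\le e^{-c\beta p+o(p)}+e^{(s+C\beta)p+o(p)},
\]
and we choose $\beta$ small.
\end{proof}

In particular, perturbed quasi-uniform nodes are exponentially unstable for every $a>0$ and $\theta\in(0,1)$. The stable distribution can be reached without solving an obstacle problem. Recall that the $P$-greedy algorithm \cite{DSW} repeatedly adds a maximum point of the current power function.

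\begin{proposition}\label{prop:greedy}
If $0\in\Omega^\circ$ and $N/M\to\theta\in[\theta_*,1)$, then the first $N$ $P$-greedy points of $k$ on $\Omega$ form a regular array with distribution $\mu_\theta$.
\end{proposition}
\begin{proof}
Let $T$ be the set of greedy points and $\nu$ a subsequential limit of their empirical measures. By Lemma \ref{lem:regular} there is a regular array of $N$ points with distribution $\mu_\theta$. Let $X$ be a perturbation of it, so that $u=w_s$. Theorem \ref{thm:power} and \eqref{eq:lower} with $w=u$ give $\Delta(X)\ge\theta s-\cE(u)-o(1)$. A greedy choice of $N$ vectors attains the maximal volume up to a factor $N!$ \cite{CM}, so $\Delta(T)\ge\Delta(X)-o(1)$.

Apply \eqref{eq:upper} to $T$ with $w=\env(u-t\chi)$, where $t>0$ and $\chi\ge0$ is continuous. This gives
\[
t\theta\int\chi\,d\nu\le\cE(u)-\cE(\env(u-t\chi)).
\]
By (P2), $\theta\nu\le\MA(u)|_\Omega=\theta\mu_\theta$, and hence $\nu=\mu_\theta$. By \eqref{eq:density} this measure has support $\Omega$. So the fill distance tends to zero, and Lemma \ref{lem:regular} gives regularity.
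\end{proof}

\begin{remark}
The stability theorem in \cite[Section 4.2]{E} bounds the kernel interpolant by the polynomial Lebesgue constant of any unisolvent superset of the nodes. That bound does not hold in general, and we have not used it. On $[-1,1]$, the single node $1/2$ is a Chebyshev--Lobatto point whenever $3$ divides $p$, while the interpolant of $f=1$ at this node takes the value $((a+1/2)/(a+1/4))^p$ at $x=1$. The proof of Lemma \ref{lem:regular} gives a comparison in the opposite direction, for a suitable superset.
\end{remark}

\section{Exact nodes beyond the critical degree}\label{sec:ball}
One might expect the perturbation in Theorem \ref{thm:critical} to be only a device of the proof. This is not so.

\begin{theorem}\label{thm:ball}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$, and let $\theta\in(0,1)$. There are sets $Y\subset\Omega$ of $N$ nodes, with $N/M\to\theta$, such that $I_Y$ does not depend on $a>0$ and $\Lambda_Y=e^{o(p)}$. For every $f$ analytic in a neighborhood of $\Omega$, there is $c>0$ with $\max_\Omega|f-I_Yf|\le e^{-cp}$ for large $p$.
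\end{theorem}

The nodes lie on a cone, so that interpolation reduces to a Fischer decomposition in the sense of \cite{Sh}. We estimate it with a Blaschke product, as is classical for M\"untz polynomials \cite{BE}.

\begin{proof}
Let $n=\lfloor\beta p\rfloor$, where $(1-\beta)^d=1-\theta$. Write points of $\R^d$ as $(\varrho\cos t,\varrho\sin t,x'')$. The polynomial $h:=\varrho^n\sin nt$ is a product of $n$ distinct linear forms. Let $\Sigma$ be its zero set in $\Omega$. The space $\pol_p|_\Sigma$ has dimension $N:=M-M_{p-n}$, and $N/M\to\theta$. We take for $Y\subset\Sigma$ a Fekete set of this space. Then $A_Y$ is invertible, $Z_Y=h\pol_{p-n}$, and $\max_\Sigma|g|\le N\max_Y|g|$ on $\pol_p$.

Since $\pol_{n-1}$ is orthogonal to $Z_Y$, it is reproduced by $I_Y$. So the error bound will follow from $\Lambda_Y=e^{o(p)}$ and \cite{Si}. For the latter it suffices to show that every interpolant $g$ with $\max_\Sigma|g|\le1$ satisfies $|g|\le e^{o(p)}$ on $\Omega$.

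Expand $g=\sum g_{m,\lambda}(x'')\varrho^me^{i\lambda t}$, where $|\lambda|\le m$ and $\lambda\equiv m\pmod2$. Prescribing $g|_\Sigma$ amounts to prescribing the sums $c_{m,l}$ of the $g_{m,\lambda}$ over $\lambda\equiv l\pmod{2n}$, for $-n<l\le n$. By \eqref{eq:norm}, the native norm is invariant under unitary changes of variables. So the polynomials $\varrho^me^{i\lambda t}(x'')^\zeta$ are orthogonal, and for fixed $m$ and $\zeta$ their squared norms are inversely proportional to $\binom m{(m+\lambda)/2}$. As $g$ has minimal norm, it splits each $c_{m,l}$ in proportion to these binomial coefficients. That is,
\[
g=\sum_l\sum_m\Theta_l(m)\,c_{m,l}(x'')\varrho^m,\qquad \Theta_l(z):=\frac{\sum_\lambda b_\lambda(z)e^{i\lambda t}}{\sum_\lambda b_\lambda(z)},\qquad b_\lambda(z):=\prod_{j=|l|,\,|l|+2,\dots,\,|\lambda|-2}\frac{z-j}{z+j+2}.
\]
Here $\lambda$ runs over the boundedly many integers with $\lambda\equiv l\pmod{2n}$ and $|\lambda|\le p$. This formula does not involve $a$, and $|\Theta_l(m)|\le1$ whenever $c_{m,l}\ne0$.

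Fix $\eps\in(0,1/2)$ and put $L_0:=\lfloor\eps p\rfloor$. For integers $-1\le L\le L_0$, let $D_L:=\{z\in\C:\re z\ge L+\frac12,\ |z|\le p/\eps\}$. We use the identity
\begin{equation}\label{eq:blaschke}
\Big|\frac{z+j+2}{z-j}\Big|^2=1+\frac{4(\re z+1)(j+1)}{|z-j|^2}.
\end{equation}
It shows that on $D_{L_0}$ all factors of $b_\lambda$ have modulus less than one, and that those with $j\ge n-1$ have modulus at most $1-c_\eps$. Hence $b_\lambda\to0$ uniformly if $|\lambda|\ge2n$. Apart from $b_l=1$, at most one term has $|\lambda|<2n$. It equals one if $l=n$, and has modulus at most $1-c_\eps$ otherwise. Therefore $\Theta_l$ is holomorphic and bounded by $C_\eps$ on $D_{L_0}$, for large $p$.

Now fix $l$ and a point of $\Omega$, and put $c_m:=c_{m,l}(x'')\varrho^m$. For $s\in[0,1]$, the sum $\sum_mc_ms^m$ is a discrete Fourier coefficient of values of $g$ on $\Sigma$, so its modulus is at most one. On the line $\re z=-1$ we thus have
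\[
H(z):=\sum_{m=0}^p\frac{c_m}{m-z}=\int_0^1\sum_mc_ms^{m-z-1}ds,\qquad |H(z)|\le1 .
\]
The maximum principle in the half-plane $\re z\ge-1$ gives $|H(z)|\le\prod_{j=0}^p|z+j+2|/|z-j|$. By \eqref{eq:blaschke}, the logarithm of this product is at most $C\eps p$ on the circular part of $\partial D_L$. On the vertical part it is at most
\[
\sum_{j\ge0}\log\Big(1+\frac{C\eps p^2}{(j+1/2)^2}\Big)\le C'\sqrt\eps\,p .
\]
Integrating $H$ over $\partial D_L$ gives $|\sum_{m>L}c_m|\le e^{C\sqrt\eps p+o(p)}$ for each $L$. So each $c_m$ with $m\le L_0$ satisfies a bound of the same form. Integrating $\Theta_lH$ over $\partial D_{L_0}$ gives this bound for $\sum_{m>L_0}\Theta_l(m)c_m$ as well. Summing over $l$, we get $|g|\le e^{C\sqrt\eps p+o(p)}$, where $C$ does not depend on $\eps$.
\end{proof}

These nodes fill the ball. Indeed, $I_Y$ reproduces $(1-|x-b|^2/4)^{\lfloor(n-1)/2\rfloor}$, so a hole of fixed radius around $b\in\Omega$ would make $\Lambda_Y$ exponentially large. By Lemma \ref{lem:regular}, they are regular at some scale $\rho$ along any subsequence on which they have a distribution. If $\theta<\theta_*$, Theorem \ref{thm:critical} then shows that a random perturbation of size $\rho^\gamma$ destroys their stability, however large $\gamma$ is.

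\section{Conclusions and perspectives}\label{sec:conclusions}
For slightly perturbed regular nodes in dimension $d\ge2$, with $N/M\to\theta\in(0,1)$, one potential determines the exponential rates of the power function and of the Lebesgue function of the polynomial kernel. On domains containing the origin this gives a sharp limit for the degree, of order $(1+a)N^{1/d}$, and a unique stable distribution, which the $P$-greedy algorithm finds. On the ball, exactly placed nodes can exceed this limit.

All our rates are exponential ones, so they do not distinguish between polynomial and other subexponential growth of $\Lambda_X$. We have not treated the ratios $\theta=0$ and $\theta=1$, or a parameter $a$ that varies with $p$, and we have no closed formula for $\theta_*$. It would be interesting to know whether perturbations of size $e^{-o(p)}$ suffice for quasi-uniform nodes, and whether the $P$-greedy points are stable without any perturbation. It is also open whether Theorem \ref{thm:ball} has an analogue on domains without rotational symmetry.

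\end{document}
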